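# Implicit Bias of Hyperbolic Aware Minimization: A Proof from the Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

In an underdetermined problem, the optimizer decides which of many solutions is learned. Jacobs et al. (2025) identify this solution for the gradient flow of Hyperbolic Aware Minimization (HAM) in linear regression: it minimizes an explicit potential $R_\alpha$ among all interpolants. The standard convergence argument behind such results builds a Bregman divergence, uses it to bound the trajectory, and then studies accumulation points. We prove the theorem without these three steps. The loss is the only Lyapunov function, and one Cauchy–Schwarz inequality turns convergence of the residual into convergence of the parameters. The proof covers every initialization and both classes of losses in the original statement. It also bounds the distance to the limit by the current residual.

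## 1 Introduction

A model with more parameters than data points can fit its training set in many ways. The preference of an optimizer among these fits is its implicit bias. Jacobs et al. (2025) design HAM to have a mild bias towards sparsity, by following each gradient step with a multiplicative one. Their main theorem (Theorem 4.5 there) describes this bias. For a smooth regression loss that is convex or satisfies the Polyak–Łojasiewicz (PL) inequality, the flow of HAM converges to the interpolant with the smallest value of $R_\alpha$.

Identifying the limit takes two lines once it is known to exist and to interpolate (Gunasekar et al., 2018), so the work lies in convergence. The original proof checks that $R_\alpha$ is a Legendre function, uses its convex conjugate to deduce that it is a Bregman function, and then applies general mirror flow theorems. The shortest direct proofs we know skip this terminology but keep the divergence argument underneath (Table 1).

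**Table 1:** Ingredients of the convergence proof.

| | Divergence argument | This paper |
|---|---|---|
| Lyapunov function besides the loss | needed | not needed |
| Prior bound on the whole trajectory | needed | not needed |
| Accumulation points | needed | not needed |
| Extra hypothesis for PL losses | quasi-convexity | none |

We rely instead on the property for which HAM was built: its inverse metric $1+\alpha|\theta|$ is at least one. Jacobs et al. use this to bound the decay of the loss. It also makes the mirror map 1-Lipschitz, so the mirror coordinates cannot keep moving once the predictions have settled. This paper provides:

- A self-contained proof of the main theorem, using only calculus and elementary convexity (Theorem 4.3).
- A computable bound on the distance to the selected interpolant (Corollary 4.4).
- Direct proofs of the companion results on the flow limit, on general losses, and on the $L_2$ and $L_1$ regimes (Appendix A). The main proof does not use them.

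## 2 Related work

**Implicit bias and mirror flow.** Gunasekar et al. (2018, Theorem 1) observe that the mirror coordinates stay in the span of the data, and deduce that an interpolating limit must be optimal. That observation and the last step of our proof are theirs.

**Convergence through Bregman divergences.** Alvarez et al. (2004) prove convergence of Hessian Riemannian flows for quasi-convex losses, with the divergence to a minimizer as Lyapunov function. Li et al. (2022) apply this theory to implicit bias, and Pesme et al. (2021) give a short direct version for least squares. Jacobs & Burkholz (2025) treat PL losses that are also quasi-convex. Vega et al. (2026) use the same approach for time-warped flows. The divergence argument is itself short, and it applies to convex losses outside regression (Proposition A.2). Our point is that the main theorem does not need it.

**Error bounds.** For Kaczmarz methods with strongly convex potentials, Schöpfer & Lorenz (2019, Section 3 of the arXiv version) bound the Bregman distance to the solution by the squared residual when the dual iterate lies in the row space. This is the closest precedent for Lemma 4.2, which is a two-point variant with no divergence and no reference to the solution. Its first inequality is the scalar case of cocoercivity (Baillon & Haddad, 1977). Schöpfer and Lorenz combine their bound with a decreasing divergence to obtain rates. We use ours in place of the divergence.

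**PL inequality.** Summing exponentially small gradients to obtain convergence goes back to Polyak (1963). Radhakrishnan et al. (2020) extend the PL analysis to discrete mirror descent. Our PL case is Polyak's argument in mirror coordinates.

## 3 Motivation and setting

Throughout, $\|\cdot\|$ is the Euclidean norm, $\odot$ is the pointwise product, and scalar functions act coordinatewise. The loss $f:\mathbb R^n\to\mathbb R$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. It attains its minimum, which we normalize to $0$. We call $f$ PL if $\|\nabla f\|^2\ge 2\Lambda f$ for some $\Lambda>0$.

**HAM and its flow.** For $\alpha,\beta\ge0$ and learning rate $\eta$, HAM iterates

$$
x_{k+\frac12}=x_k-\eta\nabla f(x_k),\qquad
x_{k+1}=x_{k+\frac12}\odot\exp\big(-\eta(\alpha\, s_k\odot\nabla f(x_k)+\beta)\big),
\tag{1}
$$

where $s_k$ is $\operatorname{sign}(x_k)$ or $\operatorname{sign}(x_{k+\frac12})$. As $\eta\to0$, both versions approach the flow

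$$
\dot\theta_t=-(1+\alpha|\theta_t|)\odot\nabla f(\theta_t)-\beta\theta_t
\tag{2}
$$

(Proposition A.1). The main theorem concerns (2) with $\beta=0$, which we assume unless stated otherwise.

**Mirror coordinates.** Define

$$
\varphi(z)=\int_0^z\frac{dw}{1+\alpha|w|}=\frac{\operatorname{sign}(z)}{\alpha}\log(1+\alpha|z|).
$$

Then $0<\varphi'\le1$ and $\varphi$ maps $\mathbb R$ onto $\mathbb R$, so $\varphi^{-1}$ is continuous on $\mathbb R$. For an initialization $\theta_0$, the potential of Jacobs et al. is

$$
\begin{aligned}
R_\alpha(\theta)&=\sum_i\int_0^{\theta_i}\big(\varphi(z)-\varphi(\theta_{0,i})\big)\,dz\\
&=\sum_i\left[\frac{(1+\alpha|\theta_i|)\log(1+\alpha|\theta_i|)-\alpha|\theta_i|}{\alpha^2}-\theta_i\,\varphi(\theta_{0,i})\right].
\end{aligned}
$$

The integral formulas also define $\varphi$ and $R_\alpha$ for $\alpha=0$. Since $\varphi$ is strictly increasing, $R_\alpha$ is strictly convex. The mirror coordinates of the flow are

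$$
p_t:=\nabla R_\alpha(\theta_t)=\varphi(\theta_t)-\varphi(\theta_0).
$$

**Interpretation.** For ordinary gradient flow on a linear model, every increment $\theta_t-\theta_s$ lies in the span of the data. The parameters therefore converge as soon as the predictions do. For HAM, it is $p_t-p_s$ that lies in this span. The bound $0<\varphi'\le1$ is enough to reach the same conclusion.

## 4 Theory: From the residual to the implicit bias

**The flow in mirror coordinates.** We need two standard facts about the dynamics.

**Lemma 4.1.** *For any $L$-smooth $f\ge0$, the flow exists for all $t\ge0$ and satisfies*

$$
p_t=-\int_0^t\nabla f(\theta_s)\,ds,\qquad \frac{d}{dt}f(\theta_t)\le-\|\nabla f(\theta_t)\|^2.
\tag{3}
$$

*In particular, $\int_0^\infty\|\nabla f(\theta_t)\|^2dt\le f(\theta_0)$.*

*Proof.* The vector field is locally Lipschitz, so there is a unique maximal solution. On its interval of existence, (3) follows from the chain rule and $1+\alpha|\theta|\ge1$. Hence $\int_0^t\|\nabla f(\theta_s)\|^2ds\le f(\theta_0)$, and Cauchy–Schwarz gives $\|p_t\|^2\le t f(\theta_0)$. Thus $\theta_t=\varphi^{-1}(p_t+\varphi(\theta_0))$ cannot blow up in finite time. $\square$

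**Linear regression.** Let the rows of $Z\in\mathbb R^{d\times n}$, $Z\ne0$, be the inputs, and let $y\in\mathbb R^d$ be the targets. A *regression loss* has the form $f(\theta)=\ell(Z\theta-y)$, and its minimizers are exactly the interpolants

$$
S=\{\theta: Z\theta=y\}.
$$

The condition on the minimizers is implicit in the original statement (Remark 4.5).

Let $V=(\ker Z)^\perp$ be the span of the data, and let $P$ be the orthogonal projection onto $V$. We measure the residual by

$$
\delta(\theta):=\operatorname{dist}(\theta,S)=\|P(\theta-u)\|\qquad\text{for any }u\in S.
$$

Since $f$ is invariant under translations by $\ker Z$, its gradient lies in $V$. By (3), $p_t\in V$ for all $t$.

**Lemma 4.2.** *For a regression loss and all $s,t\ge0$,*

$$
\|p_t-p_s\|\le\delta(\theta_t)+\delta(\theta_s).
$$

*Proof.* Since $0<\varphi'\le1$, each coordinate of $p_t-p_s$ has the same sign as the corresponding coordinate of $\theta_t-\theta_s$ and is no larger in absolute value. Together with $p_t-p_s\in V$, this gives

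$$
\|p_t-p_s\|^2\le\langle p_t-p_s,\theta_t-\theta_s\rangle=\langle p_t-p_s,P(\theta_t-\theta_s)\rangle\le\|p_t-p_s\|\,\big(\delta(\theta_t)+\delta(\theta_s)\big).\qquad\square
$$

**Implicit bias of HAM.** We can now prove the main theorem.

**Theorem 4.3** (Jacobs et al., 2025, Theorem 4.5). *Let $f$ be an $L$-smooth regression loss that is convex or PL. For every $\alpha\ge0$ and every $\theta_0\in\mathbb R^n$, the flow (2) with $\beta=0$ converges, and its limit is the unique minimizer*

$$
\theta_\infty=\operatorname*{arg\,min}_{Z\theta=y}R_\alpha(\theta).
$$

*Proof.* We first show that $f(\theta_t)\to0$ and that $p_t$ converges.

*PL losses.* By (3), $f(\theta_t)\le f(\theta_0)e^{-2\Lambda t}$. Smoothness gives $0\le f(\theta-\nabla f(\theta)/L)\le f(\theta)-\|\nabla f(\theta)\|^2/(2L)$. So the gradient also decays exponentially, and the integral for $p_t$ in (3) converges.

*Convex losses.* Fix $\varepsilon>0$ and let $m$ be the minimum of $f$ on $\{\delta=\varepsilon\}$. It is attained, and hence positive, because $f$ depends only on $P\theta$, which ranges over a sphere in $V$. Convexity on the segment from $\theta$ to its nearest interpolant gives

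$$
\frac m\varepsilon\le\frac{f(\theta)}{\delta(\theta)}\le\|\nabla f(\theta)\|\qquad\text{whenever }\delta(\theta)\ge\varepsilon.
\tag{4}
$$

The gradient is square integrable along the flow, so (4) forces $\delta(\theta_t)<\varepsilon$ at some time. At that time $f(\theta_t)\le L\varepsilon^2/2$ by smoothness. As $\varepsilon$ is arbitrary and the loss is nonincreasing, $f(\theta_t)\to0$. Once $f(\theta_t)<m$, (4) forces $\delta(\theta_t)<\varepsilon$ at all later times. Thus $\delta(\theta_t)\to0$, and $p_t$ is Cauchy by Lemma 4.2.

*The limit.* In both cases $\theta_t=\varphi^{-1}(p_t+\varphi(\theta_0))$ converges to a point $\theta_\infty$ with zero loss, so $\theta_\infty\in S$. Moreover, $\nabla R_\alpha(\theta_\infty)=\lim p_t\in V$. For any other $u\in S$, the difference $u-\theta_\infty$ is orthogonal to $V$, and strict convexity gives

$$
R_\alpha(u)>R_\alpha(\theta_\infty)+\langle\nabla R_\alpha(\theta_\infty),u-\theta_\infty\rangle=R_\alpha(\theta_\infty).\qquad\square
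$$

The squared loss is PL. For least squares, the whole proof therefore consists of Lemma 4.1, the PL paragraph and the last paragraph.

**Distance to the limit.** Lemma 4.2 also tells us how far the flow is from $\theta_\infty$, using only the current parameters.

**Corollary 4.4.** *In the setting of Theorem 4.3, write $\delta_t=\delta(\theta_t)$. Then for all $t\ge0$,*

$$
\|\theta_t-\theta_\infty\|\le(1+\alpha\|\theta_t\|_\infty)\,e^{\alpha\delta_t}\,\delta_t.
$$

*Proof.* Letting $s\to\infty$ in Lemma 4.2 gives $\|\varphi(\theta_t)-\varphi(\theta_\infty)\|\le\delta_t$. For $q$ between $\varphi(\theta_{t,i})$ and $\varphi(\theta_{\infty,i})$, we have $(\varphi^{-1})'(q)=e^{\alpha|q|}\le(1+\alpha|\theta_{t,i}|)e^{\alpha\delta_t}$. Apply the mean value theorem in each coordinate. $\square$

**Remark 4.5.** The condition $\arg\min f=S$ costs no generality, because the conclusion of the theorem implies it. A flow started at a minimizer is constant, so every minimizer must lie in $S$. Since $f$ is constant on $S$, the two sets coincide. Proposition A.2 states what remains true without this condition.

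**Remark 4.6.** For PL losses, the Bregman divergence need not decrease along the flow. Let $T$ rotate each circle around $(3/2,0)\in\mathbb R^2$ by an angle that depends smoothly on its radius, equal to $\pi$ for radii at most $1/2$ and to $0$ for radii at least $1$. Then $T$ is a diffeomorphism that fixes $0$ and is the identity outside a disc. Hence $\ell=\frac12\|T\|^2$ has a Lipschitz gradient, vanishes only at $0$, and is PL because $\nabla\ell=DT^\top T$. Since $\ell(1,0)=2>\frac12=\ell(2,0)$, some $r$ has $\langle\nabla\ell(r),r\rangle<0$. Take $Z=(I_2\ \ 0)$, $y=0$ and $Z\theta_0=r$. By (5) below, the divergence to every interpolant initially increases. Theorem 4.3 covers this loss.

## 5 Conclusion

The implicit bias theorem for HAM needs only the decay of the loss and the fact that the mirror coordinates stay in the span of the data. The lower bound on the inverse metric connects the two: it drives the residual to zero, and it makes the residual control the mirror coordinates. The proof of Theorem 4.3 is unchanged if each coordinate has its own $\alpha_i\ge0$, which includes leaving some parameters out of the hyperbolic step.

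## A Proofs of the companion statements

Propositions A.1, A.2 and A.3 correspond to Theorems 4.2 (with B.6), 4.3 and 4.6 of Jacobs et al. (2025).

**The flow limit.** The original derivation unrolls all iterates and differentiates an integral equation. It suffices to expand one step and use the usual error estimate for Euler's method. This treats both sign conventions at once.

**Proposition A.1.** *Let $\alpha,\beta\ge0$, $\tau>0$ and $x_0=\theta_0$. For either choice of $s_k$, the iterates (1) and the flow (2) satisfy $\max_{k\eta\le\tau}\|x_k-\theta_{k\eta}\|=O(\eta)$ as $\eta\to0$.*

*Proof.* Equation (2) is the $\beta=0$ flow of the nonnegative, $(L+\beta)$-smooth loss $f(\theta)+\beta\sum_i\int_0^{\theta_i}z\varphi'(z)\,dz$. It therefore exists globally by Lemma 4.1. Let $b$ be its vector field, and let $K$ be a closed ball containing all points within distance $1$ of $\{\theta_t:t\le\tau\}$.

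Suppose $x_k\in K$. For either sign convention, $s_k\odot x_{k+\frac12}$ differs from $|x_k|$ by at most $\eta|\nabla f(x_k)|$ in each coordinate. Expanding the exponential in (1) gives, uniformly on $K$,

$$
x_{k+1}=x_k+\eta\, b(x_k)+O(\eta^2).
$$

Since $b$ is Lipschitz on $K$, the flow has the same expansion over a time step $\eta$. So there is a constant $C$ such that the error $e_k=\|x_k-\theta_{k\eta}\|$ obeys

$$
e_{k+1}\le(1+C\eta)e_k+C\eta^2
$$

whenever $e_k\le1$ and $(k+1)\eta\le\tau$. For $\eta\le e^{-C\tau}$, induction gives $e_k+\eta\le\eta(1+C\eta)^k\le\eta e^{C\tau}\le1$. $\square$

**General losses.** For convex losses with an arbitrary set of minimizers, we claim no simplification. The proof below is the divergence argument of Alvarez et al. (2004), specialized to HAM.

**Proposition A.2.** *Let $\beta=0$, and let $f$ be any $L$-smooth loss with minimum $0$ that is convex or PL. Then $\theta_t$ converges to a minimizer $\theta_\infty$. In the PL case, $f(\theta_t)\le f(\theta_0)e^{-2\Lambda t}$. If $f$ depends only on $Z\theta$, then $\theta_\infty$ uniquely minimizes $R_\alpha$ on $\{\theta:Z\theta=Z\theta_\infty\}$.*

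*Proof.* The PL paragraph in the proof of Theorem 4.3 does not use $Z$, so it applies here.

Let $f$ be convex. For a minimizer $u$, the Bregman divergence of $R_\alpha$ is

$$
D_u(\theta)=\sum_i\int_{u_i}^{\theta_i}(z-u_i)\varphi'(z)\,dz\ \ge\ \tfrac12\|\varphi(\theta)-\varphi(u)\|^2.
$$

The inequality follows on replacing $z-u_i$ by $\varphi(z)-\varphi(u_i)$ in the integral. For any loss, the chain rule gives

$$
\frac d{dt}D_u(\theta_t)=-\langle\nabla f(\theta_t),\theta_t-u\rangle.
\tag{5}
$$

By convexity, the right side is at most $-f(\theta_t)$. Hence $\theta_t$ is bounded and $\int_0^\infty f(\theta_t)\,dt<\infty$. The loss is nonincreasing, so it tends to $0$. Choose an accumulation point $v$ of $\theta_t$ as $t\to\infty$, which must be a minimizer. Then $D_v(\theta_t)$ is nonincreasing and tends to $0$ along a sequence of times. Thus $D_v(\theta_t)\to0$ and $\theta_t\to v$.

The final claim follows from the last display in the proof of Theorem 4.3, applied to any $u\ne\theta_\infty$ with $Zu=Z\theta_\infty$. $\square$

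**The shape of the bias.** Both limits of the potential can be read off from $\varphi$.

**Proposition A.3.** *Let $\theta_0=0$. For every $\theta$, we have $2R_\alpha(\theta)\to\|\theta\|^2$ as $\alpha\to0$, and $\frac{\alpha}{\log\alpha}R_\alpha(\theta)\to\|\theta\|_1$ as $\alpha\to\infty$.*

*Proof.* As $\alpha\to0$, $\varphi(z)\to z$ with $|\varphi(z)|\le|z|$. As $\alpha\to\infty$, $\frac{\alpha}{\log\alpha}\varphi(z)\to\operatorname{sign}(z)$, with absolute value at most $1+\log(1+|z|)$ for $\alpha\ge e$. Apply dominated convergence to $R_\alpha(\theta)=\sum_i\int_0^{\theta_i}\varphi(z)\,dz$. $\square$
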